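# An Optimal Joint Certificate for Selective Conformal Risk Control over All Abstention Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Before deploying a predictor that may abstain, one wants a single finite-sample guarantee: its selected risk is at most $\alpha$, it accepts at least a fraction $\pi_{\min}$ of inputs, and little utility has been given up. Yu and Liu proved such a guarantee on a grid of $m$ threshold pairs. They compare with an oracle that has risk margin of order $B\sqrt{\log(m/\delta)/(n\pi_{\min})}$ and acceptance floor $2\pi_{\min}$, and they leave minimax optimality open.

We give a stronger certificate with matching lower bounds. It needs no sample-size condition, and its risk margin does not depend on the number of abstention thresholds, which may form a continuum. The oracle floor falls to $\pi_{\min}+O(n^{-1/2})$, and with a common score and value the utility loss is zero. For $K$ risk thresholds, oracle floor $\pi$ and $\alpha\le B/2$, the minimax risk margin is asymptotically
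$$\Big(\sqrt{\log(K/\delta)}+\sqrt{\log(1/\delta)}\Big)\sqrt{2\alpha(B-\alpha)/(n\pi)},$$
and our certifier attains it. For a variance-adaptive oracle over a threshold set $T$, the number $K$ is replaced by $K\min\{|T|,\log n\}$, again with the sharp constant. Finally, on every distribution and with high probability, our certifier matches the utility of any valid certifier whose error level is smaller by a factor $K^2\,\mathrm{polylog}$.

## 1. Introduction

A selective predictor answers when it is confident and defers otherwise [2, 3]. Its operator needs to know the loss on the answers, how often answers are given, and what the system is worth once deferrals are paid for. With acceptance indicator $A$, loss $L\in[0,B]$, value $v$ and deferral cost $c$, these quantities are
$$R_{\rm sel}=\frac{\mathbb E[AL]}{\mathbb E[A]},\qquad p_{\rm acc}=\mathbb E[A],\qquad U_{\rm dep}=\mathbb E[Av-c(1-A)].$$
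They depend on a risk threshold $\lambda\in\Lambda$ and an abstention threshold $\tau\in T$. Both are chosen on the same $n$ samples that certify them.

Yu and Liu [1, Theorem 1] treat a grid of $m$ pairs under the condition
$$n\ge 32\log(32m/\delta)/\pi_{\min}.\tag{$\star$}$$
With probability $1-\delta$, any pair they return has $R_{\rm sel}\le\alpha$ and $p_{\rm acc}\ge\pi_{\min}$. Its utility is within $2\gamma_u$ of the best pair with $R_{\rm sel}\le\alpha-\gamma_r$ and $p_{\rm acc}\ge2\pi_{\min}$. Here $\gamma_u$ is an empirical-Bernstein radius and
$$\gamma_r=4B\sqrt{\frac{\log(64m/\delta)}{n\pi_{\min}}}+\frac{14B\log(64m/\delta)}{3\pi_{\min}(n-1)}.$$
This margin grows without bound as the grid is refined, and it exceeds $\alpha$ at their main operating points. Their lower bound covers one particular construction. A lower bound for all certifiers is stated as an open problem.

We solve that problem and improve each term of the theorem. The starting point is a maximal inequality: a betting test with a fixed bet, calibrated for one abstention threshold, is already valid for all thresholds at once. The selected risk need not be monotone in the threshold.

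**Contributions.**

1. **Joint certificate (Theorem 1).** The certificate holds for every $n$ and for a continuum of thresholds. Under the assumptions of [1] it implies their theorem with at most half the risk margin (Corollary 7).
2. **Comparison with every certifier (Theorem 8).** The oracle can be replaced by an arbitrary valid rival run on the same data at a smaller error level. The rival may be designed for the true distribution. No margin appears in this statement.
3. **Minimax lower bounds (Theorem 10).** The risk margin is optimal including its leading constant, and the acceptance margin is optimal in order.
4. **Regime separation (Corollary 12).** Searching over thresholds costs nothing against a fixed-margin oracle. Against a variance-adaptive oracle it adds $\log\min\{|T|,\log n\}$ to $\log(K/\delta)$, to leading order.

**Organisation.** Section 2 reviews earlier work, and Section 3 gives the model and algorithm. Section 4 contains the results and proofs. Section 5 evaluates the margins numerically, Section 6 discusses scope, and Section 7 concludes.

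## 2. Related Work

Table 1 compares the closest results.

**Table 1.** Positioning of selective certification results.

| Work | Threshold search | Acceptance floor | Optimality statement |
|---|---|---|---|
| Learn then Test [5] | Bonferroni or fixed sequence | as a further constraint | not addressed |
| Yu and Liu [1] | Bonferroni on a finite grid | yes | margin oracle; lower bound for one construction |
| Wu and Rus [9] | one frozen policy | yes | optimal mean certification time as $\delta\to0$ |
| This paper | all thresholds | yes | sharp minimax margins; comparison with every valid certifier |

### 2.1 Selective risk control

High-probability control of selected risk appears in [3], and general risk control in [4, 5]. Multiplicity over thresholds is usually handled by a Bonferroni correction [1, 7] or by fixed-sequence testing [5, 6]. A fixed sequence needs no correction, but it stops at the first failure. It therefore cannot reliably reach a good threshold lying beyond an unsafe one.

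Liu et al. [8] study the sample complexity of a coverage floor under covariate shift, on a pre-registered threshold lattice. Wu and Rus [9] identify the Kullback–Leibler rate for certifying one frozen policy and derive necessary $n^{-1/2}$ margins. The order of our lower bounds for a single pair is thus already known from their work.

### 2.2 Concentration primitives

We use the betting wealth of Waudby-Smith and Ramdas [10]. Its maximum over bets gives the KL-inf statistic of Honda and Takemura [11]. Ming et al. [12] proved that this maximum needs no correction when a single mean is tested, and we use their theorem for small grids. Geometric grids of bets are standard in iterated-logarithm bounds [13].

### 2.3 Post-selection inference and optimality

Martingales indexed by a threshold are familiar in false discovery control [14, 15]. They are also used in subgroup selection with a monotone regression function [16]. Lemma 3 applies the idea to a population ratio whose null thresholds form an arbitrary set.

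The change of measure in Theorem 8 is a discretised reverse information projection [11, 17], and the style of comparison follows Bell and Cover [18]. The additional step here is that logarithmically many changes of measure cover a continuum of thresholds. Iterated-logarithm lower bounds for testing go back to Farrell [19].

**Positioning.** To our knowledge, the new results are the margin independent of $T$, the sharp constants under selection, and the finite-sample comparison with arbitrary certifiers.

## 3. Problem, Setup, and Algorithm

### 3.1 Problem and notation

Each $\lambda\in\Lambda$ has a score $g_\lambda\in[0,1]$, a loss $L_\lambda\in[0,B]$ and a value $v_\lambda\in[0,V]$. Real scores can be mapped increasingly into $[0,1]$. A *record* lists these quantities for one example. For a pair $\theta=(\lambda,\tau)$ put
$$A=\mathbf 1\{g_\lambda>\tau\},\qquad Z=A(L_\lambda-\alpha),\qquad D=-\frac{Z}{B-\alpha},\qquad u=A(v_\lambda+c)-c.$$
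With $\kappa=B/(B-\alpha)$ we have $-1\le D\le\kappa-1$. Write $K=|\Lambda|$ and $m=K|T|\le\infty$.

We consider two models, and let $J$ count the scores.

- In the **shared model**, all $\lambda$ use one score and one value, and $J=1$. This is the setting described in [1, Section 3.1].
- In the **unshared model**, scores and values may depend on $\lambda$, and $J=K$.

Assumption 3 of [1] also permits arbitrary maps $A(\lambda,\tau)$ and $L(\lambda,\tau)$. This is the unshared model with $K=m$ and $T=\{0\}$, where each pair is relabelled as a value of $\lambda$ with score $A$.

### 3.2 The three deployment quantities

We have $p_{\rm acc}=\mathbb EA$ and $U_{\rm dep}=\mathbb Eu$. When $p_{\rm acc}>0$, we have $\mathbb EZ=p_{\rm acc}(R_{\rm sel}-\alpha)$. A pair is *safe* if $p_{\rm acc}\ge\pi_{\min}$ and $R_{\rm sel}\le\alpha$.

A *certifier* is a measurable, possibly randomised map from $n$ records to a pair or to INFEASIBLE. It is *$\delta'$-valid* if, under every law of the record in the model, it returns an unsafe pair with probability at most $\delta'$.

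### 3.3 Three-split protocol

As in [1], the predictor, scores, candidate sets and parameters are built from training and tuning splits. We condition on those splits throughout.

### 3.4 Assumptions

**Assumption 1.** The $n\ge1$ certification records are i.i.d. and independent of the other splits.

**Assumption 2.** The constants $B,V$ and $c\ge0$ are known, $0<\alpha<B$, and $\pi_{\min},\delta\in(0,1)$.

**Assumption 3.** The set $\Lambda$ is finite and nonempty. The set $T$ is nonempty and relatively closed in $[0,1)$; for example, it is finite or all of $[0,1)$.

### 3.5 Algorithm

For a bet $b\in[0,1]$ define
$$W_b(\theta)=\prod_{i=1}^n\big(1+bD_i(\theta)\big),\qquad W_*(\theta)=\max_{b\in[0,1]}W_b(\theta).$$
Let $s(\theta)=\sum_iA_i(\theta)$, and let $\bar u(\theta)$ be the sample mean of $u(\theta)$. Set
$$\delta_0=\delta/8,\qquad \ell=\log(1/\delta_0),\qquad m_{\rm eff}=K\min\{|T|,\log(e\kappa n)\},\qquad x=\log(m_{\rm eff}/\delta_0),$$
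$$t_0=\log(K/\delta_0),\qquad t_1=\min\{\log(m/\delta_0),\ x+\log x+2\},\qquad \Gamma_j=\big(\sqrt{t_j}+\sqrt\ell\big)^2.$$
Note that $t_1\ge x\ge t_0\ge\ell>2$. For the acceptance test, let
$$s_0=\min\{k\in\mathbb N:\mathbb P(\mathrm{Bin}(n,\pi_{\min})\ge k)\le\delta_0/J\},\qquad
\pi_+=\Big(\sqrt{\pi_{\min}}+\frac{\sqrt{\log(J/\delta_0)}+\sqrt\ell}{\sqrt n}\Big)^2.$$
Finally, fix any design floor $\pi_\circ\ge\pi_+$ and put
$$\nu=\alpha\max\{\alpha,B-\alpha\},\qquad b_\circ=\frac{\sqrt{t_0}}{\sqrt{\Gamma_0}+\sqrt{n\pi_\circ\nu/2}\,/(B-\alpha)}.$$

**Algorithm 1.**

1. Let $\widehat{\mathcal G}$ be the set of pairs that have $s\ge s_0$ and satisfy at least one of $W_{b_\circ}\ge e^{t_0}$ and $W_*\ge e^{t_1}$.
2. If $\widehat{\mathcal G}=\emptyset$, return INFEASIBLE.
3. Otherwise keep the smallest certified $\tau$ for each $\lambda$ that has one. Return the kept pair $\hat\theta$ with largest $\bar u$. Break ties by smallest $\tau$, then by a fixed order.

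The statistics are right-continuous step functions of $\tau$, so the smallest thresholds exist by Assumption 3. Since $u$ is non-increasing in $\tau$, the output maximises $\bar u$ over $\widehat{\mathcal G}$.

**Complexity.** Sorting gives $s$, $\bar u$ and $W_{b_\circ}$ at all thresholds in time $O(Kn\log n)$. Computing $W_*$ takes one univariate concave maximisation for each of at most $K\min\{|T|,n+1\}$ acceptance patterns.

## 4. Joint Certificate and Optimality

### 4.1 Main result

Define the fixed-margin and variance-adaptive oracle sets
$$M(\gamma,\pi)=\{\theta:\ p_{\rm acc}\ge\pi,\ R_{\rm sel}\le\alpha-\gamma\},$$
$$M^{\rm va}(\Gamma,\pi)=\Big\{\theta:\ p_{\rm acc}\ge\pi,\ -\mathbb EZ\ge\sqrt{2\,\mathbb E[Z^2]\,\Gamma/n}+(B-\alpha)\Gamma/n\Big\}.$$

**Theorem 1 (Joint certificate over all thresholds).** *Suppose Assumptions 1–3 hold, and let*
$$\gamma_\circ=\sqrt{\frac{2\nu\Gamma_0}{n\pi_\circ}}+\frac{(B-\alpha)\Gamma_0}{n\pi_\circ},\qquad \mathcal M=M(\gamma_\circ,\pi_\circ)\cup M^{\rm va}(\Gamma_1,\pi_+).$$
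*With probability at least $1-\delta$, both of the following hold.*

1. *Every pair in $\widehat{\mathcal G}$ has $R_{\rm sel}\le\alpha$ and $p_{\rm acc}\ge\pi_{\min}$.*
2. *If $\mathcal M\ne\emptyset$, Algorithm 1 returns a pair, and $U_{\rm dep}(\hat\theta)\ge\max_{\mathcal M}U_{\rm dep}-\Delta_u$.*

*In the shared model $\Delta_u=0$. In the unshared model, with $\sigma_u^2=\sup_\theta\operatorname{Var}u(\theta)$,*
$$\Delta_u=\min\{2\gamma_u,\varepsilon_u\},\qquad \varepsilon_u=2\sigma_u\sqrt{\frac{2t_0}{n}}+\frac{2(V+c)t_0}{3n}.$$

Here $\gamma_u=\max_\theta\eta_u(\theta)$ is the radius of [1], where
$$\eta_u=\sqrt{\frac{2\hat\sigma_u^2\log(8m/\delta)}{n}}+\frac{7(V+c)\log(8m/\delta)}{3(n-1)}$$
and $\hat\sigma_u^2$ is the unbiased sample variance of $u$. We set $\gamma_u=\infty$ if $m=\infty$ or $n=1$. The quantities $\gamma_\circ$, $\pi_+$ and $\varepsilon_u$ do not involve $|T|$.

### 4.2 Delta ledger

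Table 2 lists the failure events. Only one best oracle pair $\theta^*$ needs to be certified, so U4 and U5 require no union over pairs.

**Table 2.** Failure probabilities, summing to $\delta$.

| Step | Failure event | Lemma | Bound |
|---|---|---|---|
| U1 | a pair below the floor has $s\ge s_0$ | 2 | $\delta/8$ |
| U2 | a pair with $\mathbb EZ\ge0$ has $W_{b_\circ}\ge e^{t_0}$ | 3 | $\delta/8$ |
| U3 | a pair with $\mathbb EZ\ge0$ has $W_*\ge e^{t_1}$ | 4 | $\delta/8$ |
| U4 | $\theta^*$ fails the acceptance test | 2 | $\delta/8$ |
| U5 | $\theta^*$ fails both risk tests | 5 | $\delta/8$ |
| U6 | the utility comparison fails | 6 | $3\delta/8$ |

### 4.3 The acceptance floor

**Lemma 2.** *With probability at least $1-\delta_0$, every pair with $s\ge s_0$ has $p_{\rm acc}\ge\pi_{\min}$. A fixed pair with $p_{\rm acc}\ge\pi_+$ has $s\ge s_0$ with probability at least $1-\delta_0$.*

*Proof.* Fix a score $g$. The sets $\{g>\tau\}$ of probability below $\pi_{\min}$ are nested, and their union has probability at most $\pi_{\min}$. If one of them contains $s_0$ samples, so does the union. This has probability at most $\delta_0/J$. Sum over the $J$ scores.

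For the second claim let $q=\big(\sqrt{\pi_{\min}}+\sqrt{\log(J/\delta_0)/n}\big)^2<p_{\rm acc}$. Binary relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Chernoff's upper-tail bound at $p=\pi_{\min}$ gives $s_0\le\lceil nq\rceil$. The lower-tail bound at $p=p_{\rm acc}$ gives $\mathbb P(s<nq)\le e^{-\ell}$. ∎

### 4.4 Validity over all thresholds

**Lemma 3 (A fixed bet is valid at all thresholds).** *Fix $\lambda$, $b\in[0,1]$ and $t>0$, and let $S=\{\tau\in T:\mathbb EZ(\lambda,\tau)\ge0\}$. Then*
$$\mathbb P\big(W_b(\lambda,\tau)\ge e^t\text{ for some }\tau\in S\big)\le e^{-t}.$$

The wealth need not be a supermartingale in the threshold, because the inputs between two thresholds of $S$ may have low loss. We instead dominate it by a martingale that places the missing expectation on the rejected inputs.

*Proof.* First take finitely many thresholds $\tau_1>\dots>\tau_N$ in $S$. For one record, write $A^j$ and $D^j$ for the values of $A$ and $D$ at $\tau_j$. Let $p_j=\mathbb EA^j$ and $z_j=-\mathbb ED^j\ge0$, and put $A^0=p_0=0$. Thresholds with $p_j=1$ give the same wealth almost surely, so we may assume $p_j<1$ for $j<N$.

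Define $h_0=1$ and
$$h_j=1+bD^j+bz_j\frac{1-A^j}{1-p_j}.$$
If $p_N=1$, replace the fraction in $h_N$ by $(1-A^{N-1})/(1-p_{N-1})$. In all cases
$$h_j\ge1+bD^j\ge0,\qquad \mathbb Eh_j=1,\qquad h_{j+1}=h_j\ \text{ on }\{A^j=1\}.$$

Let $\mathcal F_j=\sigma(A^1,D^1,\dots,A^j,D^j)$, so that $h_j$ is $\mathcal F_j$-measurable. All these generators vanish on $\{A^j=0\}$, which is therefore an atom of $\mathcal F_j$. The increment $h_{j+1}-h_j$ is supported on this atom and has mean zero. Hence $\mathbb E[h_{j+1}\mid\mathcal F_j]=h_j$.

The product of the $n$ independent copies of $(h_j)$ is then a nonnegative martingale of mean one for the product filtration. It dominates $W_b(\lambda,\tau_j)$, so Ville's inequality proves the bound for finite subsets of $S$. Countable subsets follow by monotone convergence.

Finally, let $S_0$ consist of a countable dense subset of $S$ and the countably many points of $S$ that are isolated from the right. Since $W_b$ is a right-continuous step function of $\tau$, it takes the same values on $S_0$ as on $S$. ∎

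**Lemma 4 (Optimised bet).** *With probability at least $1-\delta_0$, no pair with $\mathbb EZ\ge0$ has $W_*\ge e^{t_1}$.*

*Proof.* Ming et al. [12, Theorem 3.3] show that independent nonnegative variables $E_i$ with means at most one satisfy
$$\mathbb P\Big(\sup_{b\in[0,1]}\prod_i(1-b+bE_i)\ge y\Big)\le1/y\qquad(y>0).$$
If $t_1=\log(m/\delta_0)$, apply this to $E_i=1+D_i$ and sum over pairs.

Otherwise $m_{\rm eff}=K\log(e\kappa n)$ and $t:=t_1=x+\log x+2$. Consider the bets $b_j=e^{-j/t}$ for $1\le j\le\lceil t\log(\kappa n)\rceil$. There are at most $t\log(e\kappa n)$ of them.

Suppose $\log W_b\ge t$. Since $\log W_b\le nb\kappa$, we have $b\ge1/(\kappa n)$, so some $b_j$ lies in $[e^{-1/t}b,b]$. The function $b\mapsto\log W_b$ is concave and vanishes at $0$. Thus $\log W_{b_j}\ge te^{-1/t}\ge t-1$.

Summing Lemma 3 over $\lambda$ and $j$ bounds the failure probability by $m_{\rm eff}\,te^{1-t}=\delta_0t/(ex)$. This is at most $\delta_0$, because $x+\log x+2\le ex$ for $x\ge2$. ∎

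### 4.5 Inclusion lemma

**Lemma 5.** *Let $t,w>0$, $\Gamma=(\sqrt t+\sqrt\ell)^2$ and $b=\sqrt t/(\sqrt\Gamma+\sqrt{nw/2})$. Suppose that a fixed pair satisfies, for some real $k\ge1$,*
$$\mathbb E[D^2]\le kw,\qquad \mathbb ED\ge k\big(\sqrt{2w\Gamma/n}+\Gamma/n\big).$$
*Then $\mathbb P(W_b<e^t)\le e^{-\ell}$.*

*Proof.* Put $r=\sqrt{\ell/t}$ and $y=(1+r)b$. Then $1/y=1+\sqrt{nw/(2\Gamma)}$, so $y<1$.

The second derivative of $z\mapsto(1+bz)^{-r}$ is decreasing. By Taylor's formula with integral remainder, $\{(1+bz)^{-r}-1+rbz\}/z^2$ is therefore largest on $[-1,\infty)$ at $z=-1$. Its value there is
$$\sum_{j\ge2}\frac{r(r+1)\cdots(r+j-1)}{j!}\,b^j\le\frac{rby}{2(1-y)},$$
since successive terms have ratio $(r+j)b/(j+1)\le y$. Markov's inequality for $W_b^{-r}$ now gives
$$\mathbb P(W_b<e^t)\le\exp\Big\{rt-nrb\Big(\mathbb ED-\frac{y\,\mathbb E[D^2]}{2(1-y)}\Big)\Big\}.$$
Since $y/(1-y)=\sqrt{2\Gamma/(nw)}$, the inner bracket is at least
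$$k\big(\sqrt{w\Gamma/(2n)}+\Gamma/n\big)\ge\Gamma/(ny).$$
The exponent is thus at most $rt-r\Gamma/(1+r)$. This equals $-\ell$, because $\Gamma=t(1+r)^2$. ∎

### 4.6 Utility lemma

**Lemma 6.** *Fix a pair $\theta^*$. Outside an event of probability at most $3\delta/8$, if $\theta^*\in\widehat{\mathcal G}$ then $U_{\rm dep}(\hat\theta)\ge U_{\rm dep}(\theta^*)-\Delta_u$.*

*Proof.* In the shared model, $u$ does not depend on $\lambda$ and is non-increasing in $\tau$. The algorithm returns the smallest certified threshold, which maximises $U_{\rm dep}$ over $\widehat{\mathcal G}$.

In the unshared model, call a pair *poor* if its utility is below $U_{\rm dep}(\theta^*)-\varepsilon_u$. For each $\lambda$ with a poor pair, let $\theta_\lambda$ be the pair at the infimum of its poor thresholds. By right-continuity, $U_{\rm dep}(\theta_\lambda)\le U_{\rm dep}(\theta^*)-\varepsilon_u$.

If $\theta^*$ is certified and $\hat\theta$ is poor, then $\bar u(\theta_\lambda)\ge\bar u(\hat\theta)\ge\bar u(\theta^*)$ for some $\lambda$. The variable $u(\theta_\lambda)-u(\theta^*)$ has variance at most $4\sigma_u^2$ and exceeds its mean by at most $2(V+c)$. Bernstein's inequality bounds the total probability by $Ke^{-t_0}=\delta/8$.

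Now suppose $\gamma_u<\infty$. By Maurer and Pontil [20, Theorem 4], at a fixed pair each of the inequalities $\bar u\le U_{\rm dep}+\eta_u$ and $\bar u\ge U_{\rm dep}-\eta_u$ fails with probability at most $\delta/(4m)$. Use the second at $\theta^*$ and the first at every other pair, at total cost $\delta/4$. Then $\bar u(\hat\theta)\ge\bar u(\theta^*)$ gives a loss of at most $2\gamma_u$. ∎

### 4.7 Proof of Theorem 1

Lemmas 2–4 bound U1–U3; for U2, sum Lemma 3 over the $K$ values of $\lambda$. Outside these events every certified pair is safe.

Suppose $\mathcal M\neq\emptyset$. The quantities defining $\mathcal M$ are right-continuous in $\tau$, and the inequalities are non-strict. Each $\lambda$ represented in $\mathcal M$ therefore has a smallest threshold there. Hence some deterministic $\theta^*\in\mathcal M$ maximises utility. It has $p_{\rm acc}\ge\pi_+$, so Lemma 2 bounds U4. For U5 there are two cases.

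*Case A: $\theta^*\in M^{\rm va}(\Gamma_1,\pi_+)$.* Apply Lemma 5 with $t=t_1$, $k=1$ and $w=\mathbb E[D^2]>0$, and use $W_*\ge W_b$.

*Case B: $\theta^*\in M(\gamma_\circ,\pi_\circ)$.* Since $L^2\le BL$ and $0\le R_{\rm sel}\le\alpha$,
$$\mathbb E[(L-\alpha)^2\mid A=1]\le(B-2\alpha)R_{\rm sel}+\alpha^2\le\nu.\tag{1}$$
Take $t=t_0$, $w=\pi_\circ\nu/(B-\alpha)^2$ and $k=p_{\rm acc}/\pi_\circ\ge1$. Then $\mathbb E[D^2]\le kw$ and
$$\mathbb ED\ge\frac{k\pi_\circ\gamma_\circ}{B-\alpha}=k\big(\sqrt{2w\Gamma_0/n}+\Gamma_0/n\big).$$
Lemma 5 applies, and its bet is exactly $b_\circ$.

Outside U4 and U5 we have $\theta^*\in\widehat{\mathcal G}$, so a pair is returned. Lemma 6 and Table 2 complete the proof. ∎

**Corollary 7 (Comparison with [1]).** *Under the assumptions of [1, Theorem 1], the choice $\pi_\circ=2\pi_{\min}$ is allowed and gives $\gamma_\circ\le\gamma_r/2$ and $\Delta_u\le2\gamma_u$. Algorithm 1 therefore satisfies all three inequalities of that theorem with the risk margin halved.*

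*Proof.* Condition $(\star)$ gives $\pi_+\le(1+2/\sqrt{32})^2\pi_{\min}<2\pi_{\min}$. Substitute $\nu\le B^2$ and $\Gamma_0\le4\log(64m/\delta)$ into $\gamma_\circ$. ∎

### 4.8 The utility leg against every certifier

A margin oracle gives no information when its set is empty. The next result compares directly with whatever another certifier achieves.

**Theorem 8 (Comparison with any valid rival).** *Fix any law $P$ of the record. Run Algorithm 1 and any $\delta'$-valid certifier on the same sample, and put $N_T=\min\{|T|,\ 21t_1\log(2nt_1)\}$. Outside an event of probability at most*
$$\delta/8+9KN_Te^{t_1}\delta',\tag{2}$$
*whenever the rival returns a pair $(\tilde\lambda,\tilde\tau)$, the set $\widehat{\mathcal G}$ contains $(\tilde\lambda,\tau)$ for some $\tau\le\tilde\tau$.*

*In the shared model, Algorithm 1 then returns a pair whose acceptance probability and utility are both at least the rival's.*

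Since $e^{t_1}\le e^2x\,m_{\rm eff}/\delta_0$, the second term of (2) is
$$O\big(K^2\log^4(e\kappa nK/\delta)\big)\cdot\delta'/\delta$$
for every $T$. With one loss, a rival at a polylogarithmically smaller error level is therefore unlikely to beat Algorithm 1 by any amount, on any distribution.

The proof groups thresholds so that one change of measure makes a whole group unsafe. Fix $\lambda$, write $t=t_1$ and $D_\tau=D(\lambda,\tau)$, and define for $0\le b<1$
$$\phi_\tau(b)=\mathbb E\frac{D_\tau}{1+bD_\tau},\qquad\text{so that}\qquad\mathbb E\frac1{1+bD_\tau}=1-b\phi_\tau(b).$$
Call $\tau$ *strong* if $b\phi_\tau(b)>2t/n$ for some $b$. Say that $\tau$ *fits* $(b,a)\in(0,1)\times(0,\infty)$ if
$$\phi_\tau(b)<a\le b\phi_\tau(b)+2/n.\tag{3}$$

**Lemma 9 (Covering).** *There is a set $\Omega$ of at most $20t\log(2nt)$ points $(b,a)$ such that every threshold that is not strong fits one of them.*

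*Proof.* Write $\omega(b)=b/(1-b)$ and $\epsilon=1/(16t)$. Define $b_1,\dots,b_N$ by $\omega(b_j)=(1+\epsilon)^{j-1}/n$, stopping at the first $N$ with $\omega(b_N)\ge2t$. Let
$$\Omega=\{(b_j,1/n):1\le j\le N\}\cup\{(b_N,i/n):i\in\mathbb N,\ 1\le i\le3t+1\}.$$
We have $N\le2+(16t+1)\log(2nt)$. Since $t>2$, the size bound follows.

Fix a threshold that is not strong, and drop it from the notation. The function $\phi$ is continuous and satisfies
$$\phi(b')-\phi(b'')=(b''-b')\,\mathbb E\frac{D^2}{(1+b'D)(1+b''D)}.\tag{4}$$

*Case 1: $\phi(b_1)\le0$.* From $D\ge-1$ we get $-b_1\phi(b_1)\le\omega(b_1)=1/n$. So the threshold fits $(b_1,1/n)$.

*Case 2: $\phi(b_{j-1})>0\ge\phi(b_j)$ for some $j$.* Write $b=b_j$, and choose $\beta\in(b_{j-1},b]$ with $\phi(\beta)=0$. For $D\ge-1$ we have $(1+\beta D/2)/(1+bD)\le1/(1-b)$. Applying (4) to $(\beta,b)$ and to $(\beta/2,\beta)$ gives
$$-b\phi(b)\le4\cdot\frac b\beta\cdot\frac{b-\beta}{\beta(1-b)}\cdot\frac\beta2\,\phi(\beta/2).$$
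Here $b/\beta\le1+\epsilon$ and $(b-\beta)/(\beta(1-b))=\omega(b)/\omega(\beta)-1\le\epsilon$. Hence $-b\phi(b)\le8\epsilon(1+\epsilon)t/n\le1/n$, and the threshold fits $(b_j,1/n)$.

*Case 3: $\phi(b_N)>0$.* Write $b=b_N\ge4/5$. Then $n\phi(b)\le3t$ and $(1-b)\phi(b)=b\phi(b)/\omega(b)\le1/n$. So $a=(\lfloor n\phi(b)\rfloor+1)/n$ satisfies (3), and $(b,a)\in\Omega$. ∎

*Proof of Theorem 8.* For each $\lambda$, partition $T$ into classes. One class holds the strong thresholds. The others are grouped by the first point of $\Omega$ that they fit. There are at most $N_T$ nonempty classes. They are deterministic, and Borel because $\phi_\tau(b)$ is right-continuous in $\tau$ and continuous in $b$.

Fix a class $C$ and a threshold $\tau'\in C$. Let $F$ be the event that the rival returns $(\lambda,\tau)$ with $\tau\in C$ and $\tau\ge\tau'$. We bound the probability that $F$ occurs while $(\lambda,\tau')$ fails the optimised risk test or the acceptance test. The statistics $W$ and $s$ below are evaluated at $(\lambda,\tau')$.

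*Risk test, strong class.* Choose $b$ with $b\phi_{\tau'}(b)>2t/n$. Markov's inequality for $1/W_b$ gives
$$P^n(W_*<e^t)\le e^t\big(1-b\phi_{\tau'}(b)\big)^n\le e^{-t}.$$

*Risk test, other classes.* Let all members of $C$ fit $(b,a)$. Let $P_*$ be a point mass at a record with all scores $1$ and all losses $B$. At this record $D_\tau=-1$ for every $\tau$. Define a law $Q$ by
$$dQ=\frac1\zeta\Big(\frac{dP}{1+bD_{\tau'}}+a\,dP_*\Big),\qquad\zeta=1-b\phi_{\tau'}(b)+a\le1+\frac2n.$$
For $\tau\in C$ with $\tau\ge\tau'$, we have $D_{\tau'}=D_\tau$ wherever $D_\tau\ne0$. Therefore
$$\mathbb E_QD_\tau=\frac{\phi_\tau(b)-a}{\zeta}<0.$$
All these pairs are unsafe under $Q$, so $Q^n(F)\le\delta'$. Moreover $dP\le\zeta(1+bD_{\tau'})\,dQ$, and hence $dP^n\le e^2W_b\,dQ^n$. It follows that
$$P^n(F,\ W_*<e^t)\le e^{t+2}\delta'.$$

*Acceptance test, any class.* Let $p=p_{\rm acc}(\lambda,\tau')$. If $p<\pi_{\min}$, validity gives $P^n(F)\le\delta'$.

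Otherwise take $0<q<\pi_{\min}$. Form $Q$ from $P$ by changing this acceptance probability to $q$ and keeping the conditional laws given acceptance and rejection. If $p=1$, use a record with score $0$ for rejection. All thresholds $\tau\ge\tau'$ violate the floor under $Q$, so $Q^n(F)\le\delta'$.

The likelihood ratio $dP^n/dQ^n=(p/q)^s((1-p)/(1-q))^{n-s}$ is non-decreasing in $s$ and has mean one under $Q^n$. On $\{s\le s_0-1\}$ it is therefore at most $1/\mathbb P(\mathrm{Bin}(n,q)\ge s_0-1)$. Letting $q\uparrow\pi_{\min}$ and using the minimality of $s_0$ gives
$$P^n(F,\ s<s_0)\le\delta'J/\delta_0\le e^t\delta'.$$

*Summation.* Let $\mathcal E$ be the event that the first conclusion of the theorem fails. On $\mathcal E\cap F$, the pair $(\lambda,\tau')$ is not certified. Thus
$$P^n(\mathcal E\cap F)\le(e^2+1)e^t\delta'+e^{-t}\,\mathbf 1\{C\text{ is the strong class}\}.$$
Take $\tau'=\min C$ if it exists, and otherwise let $\tau'\downarrow\inf C$ within $C$. By monotone convergence the bound then covers all outputs in $C$. Sum over classes and over $\lambda$. Since $e^2+1<9$ and $Ke^{-t}\le\delta_0$, this gives (2).

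In the shared model the algorithm returns the smallest certified threshold, which proves the last claim. ∎

### 4.9 Lower bounds

Say that a certifier *serves* an oracle set if, under every law, the following holds with probability at least $1-\delta$: it returns no unsafe pair, and it returns some pair if the oracle set is nonempty. This asks less than Theorem 1 provides, since there is no utility requirement. Put
$$\Xi(N)=\sqrt{\log(N/\delta)}+\sqrt{\log(1/\delta)},\qquad\Xi_-(N)=\max\{\Xi(N)-4,\ \Xi(N)/4\}.$$

**Theorem 10 (Lower bounds for all certifiers).** *Let $\delta\le1/4$, $\alpha\le B/2$ and $\pi_{\min}\le\pi\le1$. The following hold in either model.*

*(a) If $M(\gamma,\pi)$ can be served and $0\le\gamma<\alpha/2$, then*
$$\gamma\ge\Xi_-(K)\sqrt{\frac{2(\alpha-\gamma)(B-\alpha)}{n\pi}}.$$

*(b) If $M(\gamma,\pi)$ can be served for some $\gamma\le\alpha$, with $\pi_{\min}\le1/2$ and $\pi<\frac32\pi_{\min}$, then*
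$$\pi-\pi_{\min}\ge\Xi_-(J)\sqrt{\pi_{\min}(1-\pi_{\min})/n}.$$

*(c) Fix $\alpha$, $B$ and $\pi_{\min}<\pi<1$. Let $n\to\infty$, with $K,T,\delta$ varying so that $m_{\rm eff}/\delta\to\infty$ and $\log(K/\delta)\le\sqrt n$. If $M^{\rm va}(\Gamma,\pi)$ can be served, then*
$$\sqrt\Gamma\ge(1-o(1))\,\Xi(m_{\rm eff}).$$

We use a change-of-measure estimate that accounts for both error probabilities. Events may depend on the certifier's independent randomness.

**Lemma 11.** *Let $P,Q$ be laws with $dP=(1+h)\,dQ$ and $|h|\le\epsilon\le1/2$. Let $\delta\le1/4$ and $N\ge1$. If an event $F$ has $Q^n(F)\le\delta/N$ and $P^n(F)\ge1-\delta$, then*
$$H:=\sqrt{\frac{n\,\mathbb E_Q[h^2]}{2(1-\epsilon)}}\ge\Xi_-(N).$$

*Proof.* For $a\in[0,1]$ let $dR_a=(1+ah)\,dQ$. As a function of $a$, the divergence $\mathrm{KL}(R_a\|R_{a'})$ vanishes together with its first derivative at $a'$. Its second derivative is $\mathbb E_Q[h^2/(1+ah)]$. Hence
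$$n\,\mathrm{KL}(R_a\|R_{a'})\le(a-a')^2H^2.\tag{5}$$
By data processing,
$$H^2\ge\mathrm{kl}(1-\delta,\delta/N)\ge(1-\delta)\log(N/\delta)-\log2\ge\tfrac14\log(N/\delta).$$
This gives $H\ge\Xi(N)/4$.

By continuity, choose $a$ with $R_a^n(F)=1/2$. Let $X=\log(dR_a/dQ)$, so that $X\le\log2$ and $\mathbb E_{R_a}e^{-X}=1$. For $z\le1$ we have $z^2\le3(e^{-z}-1+z)$. Under $R_a^n$, the sum $\sum_iX_i$ therefore has mean $I=n\,\mathrm{KL}(R_a\|Q)$ and variance at most $3I$. Chebyshev's inequality yields
$$\tfrac12\le\tfrac3{16}+e^{I+4\sqrt I}\,Q^n(F).$$
Thus $\log(N/\delta)\le(\sqrt I+2)^2$, and (5) gives $\sqrt{\log(N/\delta)}\le aH+2$.

The same argument applies to $F^c$ and $P$, since $dR_a/dP\le2$. It gives $\sqrt{\log(1/\delta)}\le(1-a)H+2$. Adding the two inequalities gives $H\ge\Xi(N)-4$. ∎

*Proof of Theorem 10.* In each part we choose a law $Q$ under which all pairs are unsafe, and we split the pairs into groups. Some group is returned with $Q^n$-probability at most $\delta$ divided by the number of groups. We then choose $P$ so that the oracle set is nonempty and only this group contains safe pairs. Lemma 11 applies to the event that this group is returned. Unspecified coordinates of the record are zero.

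**(a)** Under $Q$, the common score is $1$ with probability $\pi$ and $0$ otherwise. Given score $1$, the $K$ losses are independent and $\{0,B\}$-valued, with mean $\alpha+\eta$ for a small $\eta>0$. Group the pairs by $\lambda$. Under $P$, lower the selected loss's conditional mean to $\alpha-\gamma$. As $\eta\downarrow0$,
$$\mathbb E_Q[h^2]\to\frac{\pi\gamma^2}{\alpha(B-\alpha)},\qquad\sup|h|\to\frac\gamma\alpha<\frac12.$$
Apply Lemma 11 with $N=K$ and let $\eta\downarrow0$.

**(b)** Under $Q$, the $J$ scores are independent Bernoulli variables with mean $q<\pi_{\min}$, and all losses are zero. Group the pairs by score. Under $P$, raise the selected score's mean to $\pi$. Then $\mathbb E_Q[h^2]=(\pi-q)^2/(q(1-q))$, and $|h|\le1/2$ for $q$ close to $\pi_{\min}$. Apply Lemma 11 with $N=J$ and $\epsilon=1/2$, and let $q\uparrow\pi_{\min}$.

**(c)** Increasing $\Gamma$ shrinks the oracle set, and there is nothing to prove if $\sqrt\Gamma>\Xi(m_{\rm eff})$. So assume $1\le\Gamma\le\Xi(m_{\rm eff})^2=O(\sqrt n)$. Fix $\rho\ge2$ and put
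$$N=\min\Big\{|T|,\Big\lceil\frac{\log n}{4\log\rho}\Big\rceil\Big\},\qquad q_k=\frac{1-\pi}2\rho^{k-N}\quad(1\le k\le N).$$
Then $\sum_kq_k\le1-\pi$ and $q_1\ge\frac{1-\pi}{2}n^{-1/4}$. In particular $\Gamma/(nq_1)\to0$.

Choose $\tau_1>\dots>\tau_N$ in $T$, and set $\tau_0=1$. Under $Q$ a record is drawn as follows.

- With probability $\pi$ it lies in the *core*, where the score is $1$ and all losses equal $\alpha+1/n$.
- With probability $q_k$ it lies in *shell $k$*, where the score is $\tau_{k-1}$ and the losses are independent, $\{0,B\}$-valued, with mean $\alpha$.
- Otherwise its score is $0$.

Each threshold in $T$ accepts the core and exactly the shells $1,\dots,k$ for some $k\ge1$. For $\tau_k$ this index is $k$. Every pair has $\mathbb EZ=\pi/n>0$. Group the pairs by $(\lambda,k)$, which gives $KN$ groups.

For the selected group put
$$d=\frac\rho{\rho-1}\sqrt{\frac{2\nu q_k\Gamma}{n}},\qquad\text{where }\nu=\alpha(B-\alpha).$$
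Under $P$, lower the mean of $L_\lambda$ on shell $k$ by $d/q_k$. If $k<N$, also raise it on shell $k+1$ by $d/q_{k+1}$. Since $d/q_k\to0$ uniformly in $k$, this is a law for large $n$, and
$$\sup|h|\to0,\qquad\mathbb E_Q[h^2]\le\frac{d^2(1+1/\rho)}{\nu q_k}.$$
The two changes cancel once both shells are accepted. So every pair outside the selected group still has $\mathbb EZ=\pi/n$ and remains unsafe.

At $(\lambda,\tau_k)$, inequality (1) applied on each shell gives
$$-\mathbb EZ=d-\frac\pi n,\qquad\mathbb E[Z^2]\le\frac\rho{\rho-1}\nu q_k+\frac1{n^2}.$$
Uniformly in $k$, we have $1/n\le\Gamma/n=o(d)$ and $n^{-2}=o(q_k)$. Since $\rho/(\rho-1)$ exceeds its square root, this pair belongs to $M^{\rm va}(\Gamma,\pi)$ for large $n$. Lemma 11 gives
$$\frac\rho{\rho-1}\sqrt{(1+1/\rho)\Gamma}\ge(1-o(1))\big(\Xi(KN)-4\big).$$
For fixed $\rho$, the ratio $KN/m_{\rm eff}$ is bounded away from zero, so $\Xi(KN)\ge\Xi(m_{\rm eff})-O(1)$. Let $n\to\infty$ and then $\rho\to\infty$. ∎

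### 4.10 Regime separation between the two oracles

Let $\gamma^*$ be the infimum of the $\gamma\ge0$ for which $M(\gamma,\pi)$ can be served. Define $\Gamma^*$ in the same way for $M^{\rm va}(\Gamma,\pi)$.

**Corollary 12 (Minimax margins).** *Let $\delta\le1/4$ and $\alpha\le B/2$.*

*(i) For every $T$ and every $\pi\in[\pi_+,1]$, up to absolute constants,*
$$\gamma^*\asymp\min\Big\{\alpha,\sqrt{\frac{\alpha B\log(K/\delta)}{n\pi}}\Big\}.$$
*If moreover $K/\delta\to\infty$ and $B\log(K/\delta)/(\alpha n\pi)\to0$, then*
$$\gamma^*=(1+o(1))\,\Xi(K)\sqrt{\frac{2\alpha(B-\alpha)}{n\pi}}.$$

*(ii) Under the conditions of Theorem 10(c), $\sqrt{\Gamma^*}=(1+o(1))\,\Xi(m_{\rm eff})$.*

*Algorithm 1 with $\pi_\circ=\pi$ attains both asymptotic values.*

*Proof.* (i) Theorem 1 gives $\gamma^*\le\gamma_\circ$. Also $\gamma^*\le\alpha$, since larger margins give an empty oracle. With $y=\log(K/\delta)/(n\pi)$ we have $\gamma_\circ=O(\sqrt{\alpha By}+By)$. Moreover $By\le\sqrt{\alpha By}$ whenever $\sqrt{\alpha By}\le\alpha$. Together with Theorem 10(a), this gives the order.

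In the stated limit, $\sqrt{\Gamma_0}=\Xi(K)+O(1)$, the second term of $\gamma_\circ$ is negligible, and $\gamma_\circ/\alpha\to0$. The upper and lower bounds then agree.

(ii) We have $\pi_+\to\pi_{\min}<\pi$ and $\sqrt{\Gamma_1}=\Xi(m_{\rm eff})+O(1)$. Combine Theorem 1 with Theorem 10(c). ∎

For example, take one loss, $T=[0,1)$ and fixed $\delta$. The fixed margin has the same order as for a single threshold. The variance-adaptive oracle instead has $\Gamma^*\sim\log\log n$.

## 5. Numerical Evaluation

Table 3 evaluates the formulas at the two main parameter settings of [1], with $B=1$ and $\pi_\circ=2\pi_{\min}$. No data are used. The columns with $K=m$ or $J=m$ take no advantage of nested thresholds.

**Table 3.** Risk margins and smallest oracle floors.

| Setting $(n,\pi_{\min},\delta,m)$ | $\alpha$ | $\gamma_r$ of [1] | $\gamma_\circ$, $K=m$ | $\gamma_\circ$, $K=1$, any $T$ | $\pi_+$, $J=m$ |
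|---|---|---|---|---|---|
| COCO $(4000,\,0.1,\,0.1,\,15)$ | 0.10 | 0.71 | 0.097 | 0.083 | 0.153 |
| ImageNet $(33000,\,0.01,\,0.05,\,35)$ | 0.05 | 0.87 | 0.101 | 0.083 | 0.0165 |

The margin shrinks by a factor of more than seven in both settings. At the COCO parameters it falls just below $\alpha$. At the ImageNet parameters it remains above $\alpha$ for $\pi_\circ=0.02$, and equals $0.036$ for $\pi_\circ=0.1$ and $K=m$. Whether an oracle set is nonempty also depends on the data distribution, which we have not examined.

## 6. Discussion

**Absolute utility bounds.** The reported bound $U_{\rm dep}\ge\bar u-\eta_u$ of [1] can be kept on a finite grid. It holds jointly with safety with probability at least $1-5\delta/8$, by adding $m$ one-sided Maurer–Pontil events to U1–U3. For infinite $T$, compute it on a fixed finite subgrid. By monotonicity, a bound at $(\lambda,\tau)$ also applies at every smaller threshold.

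**Scope and limitations.**

- Removing $|T|$ requires that the loss on an accepted input not depend on $\tau$. Otherwise one takes $K=m$, and Theorem 10(a) shows that $\log m$ is then necessary.
- The lower bounds are proved for $\alpha\le B/2$ and $\delta\le1/4$. The leading constants are sharp only in the stated limits.
- We do not claim that $\Delta_u$ is optimal in the unshared model.
- Theorem 8 concerns rivals that are valid for all laws of the record. Its factor $KN_Te^{t_1}$ has not been optimised.

## 7. Conclusion

Selected risk, acceptance and utility can be certified jointly over a continuum of abstention thresholds, with no monotonicity or sample-size assumption. The resulting theorem strengthens that of Yu and Liu, and the matching lower bounds answer their minimax question. The effective number of candidates is $|\Lambda|$ for a fixed margin and $|\Lambda|\min\{|T|,\log n\}$ for a variance-adaptive margin. The same algorithm competes on each distribution with every valid certifier, at the explicit cost (2).

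## References

[1] X. Yu and J. Liu. A joint finite-sample certificate for adaptive selective conformal risk control. arXiv:2606.08517, 2026.

[2] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[3] Y. Geifman and R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.

[4] S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.

[5] A. Angelopoulos, S. Bates, E. Candès, M. Jordan and L. Lei. Learn then Test: calibrating predictive algorithms to achieve risk control. *Ann. Appl. Stat.*, 2025.

[6] V. Kotte. When can conformal risk control certify LLM outputs? arXiv:2606.29054, 2026.

[7] H. Khosravi and X. Huo. Conformal selective acting: anytime-valid risk control for RLVR-trained LLMs. arXiv:2605.20270, 2026.

[8] J. Liu, D. Qiao, Y. Zhang and X. Chen. Certify or refuse: a cross-model map for selective risk control with coverage floors under covariate shift. arXiv:2608.10893, 2026.

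[9] Y. Wu and V. Rus. Safe but not certified: the calibration cost of a risk-controlled stopping policy. arXiv:2612.26192, 2026.

[10] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

[11] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

[12] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

[13] S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

[14] J. Storey, J. Taylor and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B*, 2004.

[15] E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.*, 2020.

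[16] M. Müller, H. Reeve, T. Cannings and R. Samworth. Isotonic subgroup selection. arXiv:2305.04852, 2023.

[17] M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.

[18] R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 1980.

[19] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[20] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
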